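# Independence of Random Feature Matrices: Entropy Thresholds and Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A random Fourier feature matrix built from $m$ Gaussian samples and $N$ Gaussian weights in $\mathbb R^d$ has dependent entries. We ask when this dependence can be detected at all. For isotropic inputs with fixed variances and polynomially related $m$ and $N$, the matrix approaches a matrix of independent uniform phases in total variation exactly when $d\ge\min\{m,N\}$. Gaussian approximation of the inner products needs $d\gg mN$. When $m\asymp N$ and $d$ is a fixed fraction of $\min\{m,N\}$, Gaussian phase noise erases the dependence at a sharp threshold, located where the differential entropy per phase equals $\log2\pi$. The critical noise level has order $N^{-\beta/2}$, where $\beta=\frac{d(m+N-d)}{(m-d)(N-d)}$, and no perturbation of smaller order suffices. For arbitrary covariances and all $m,N,d$, an explicit weighted geometric mean decides the question up to a logarithmic factor. The proofs combine rotation invariance with the reverse Minkowski theorem.

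## 1 Introduction

Random feature methods fit a linear model on top of a random, untrained layer [20]. For Fourier features, the design matrix $A\in\mathbb C^{m\times N}$ has entries $a_{j,k}=\exp(i\langle x_j,\omega_k\rangle)$, where $x_j\in\mathbb R^d$ are the samples and $\omega_k\in\mathbb R^d$ are the weights.

Chen and Schaeffer [6] proved that, for Gaussian samples and weights, $A$ is well-conditioned once $N/m$ is logarithmically far from one, provided $\min\{m,N\}$ is below an exponential in $d$. They also bounded its restricted isometry constants and the risk of three estimators. The obstacle they emphasize is that the entries of $A$ are dependent.

We ask how much dependence there really is. Let $U$ be an $m\times N$ matrix with independent entries, uniform on the unit circle. *When can any test distinguish $A$ from $U$? If one can, how far must the entries of $A$ be moved before every test fails?*

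### 1.1 Some Related Work

The concentration bounds of [6] were extended in [7]. Spectra and risks of random feature models are compared with simpler models in [13, 16, 19]. Those comparisons concern particular statistics, not the law of the matrix.

Total variation comparisons are known for Wishart matrices [5] and for the matrix of inner products $\langle x_j,\omega_k\rangle$ [3, 15]. Li and Woodruff [15] show that the latter is close to an i.i.d. Gaussian matrix when $d\gg mN$, and that this order is necessary when $m\asymp N$. Exponentiating gives the best condition we know of in the literature for $A$ to be close to $U$. Related thresholds for latent-space graphs, including second moment bounds and entropy obstructions, appear in [2, 12, 17].

Uniformity of a single Gaussian modulo a lattice is measured by the smoothing parameter [1, 18]. Noisy inner products modulo one also underlie continuous LWE [4]. Our matrices are mixtures of Gaussians, and we treat the range where the mixture is uniform although its components are not. We use the reverse Minkowski theorem [21], an identity of Furstenberg and Tzkoni [11], and a crude but dimension-uniform version of Schmidt's count of sublattices [22]. Averaging minimal sublattice determinants over rotations is an idea from [10]. The principle that enough entropy should give uniformity is that of the leftover hash lemma [14], although here the map is fixed.

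### 1.2 Our Contributions

- For arbitrary Gaussian covariances, we give nonasymptotic conditions for independence and for its failure. They match up to a logarithm, and the constants are universal.
- In the isotropic case, we lower the sufficient dimension from $d\gg mN$ to $d\ge\min\{m,N\}$, which cannot be lowered by one.
- In proportional dimension, we locate the critical noise level within a factor $1+o(1)$. This is the main result, and it cannot be obtained by conditioning on the weights or on the data.
- We deduce a comparison principle for conditioning and a risk lower bound for every learning rule based on the features.

### 1.3 Notation

We write $n=\min\{m,N\}$, $M=\max\{m,N\}$ and $[n]=\{1,\dots,n\}$. The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$, and its operator and Frobenius norms are $\|Y\|_2$ and $\|Y\|_F$. The orthogonal projection onto a subspace $V$ is $P_V$. Total variation distance between laws is $d_{TV}\in[0,1]$. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

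Let $\Theta=[\langle x_j,\omega_k\rangle]$, and let $G$ be an independent standard Gaussian matrix. For $\varepsilon\ge0$, set $\Theta_\varepsilon=\Theta+\varepsilon G$ and $A_\varepsilon=\exp(i\Theta_\varepsilon)$ entrywise. We identify unimodular matrices with points of the torus $(\mathbb R/2\pi\mathbb Z)^{m\times N}$.

## 2 Expected Behavior

The following count is only motivation. Take isotropic inputs and $d<n$. Matrices of rank $d$ form a manifold of dimension $d(m+N-d)$ and codimension $(m-d)(N-d)$. The matrix $\Theta_\varepsilon$ spreads along it at scale $\sqrt n$ and across it at scale $\varepsilon$. It therefore occupies a volume of roughly
$$(\sqrt n)^{\,d(m+N-d)}\,\varepsilon^{(m-d)(N-d)}.$$
Uniformity on the torus requires volume at least $(2\pi)^{mN}$. The issue is whether this is enough, since a large set may wrap repeatedly onto itself.

For $m=N=3d$, the square case of the singular value experiment in [6], the count predicts a threshold of order $N^{-5/8}$. Conditioning on the weights freezes the row space and loses $d(N-d)$ dimensions, so any argument that does so stops at $N^{-1/4}$.

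## 3 Independence of Random Feature Maps and Insights

### 3.1 Main Results

**Assumption 1.** The vectors $x_j\sim\mathcal N(0,\Sigma_x)$, $j\in[m]$, and $\omega_k\sim\mathcal N(0,\Sigma_\omega)$, $k\in[N]$, are independent. The model is *isotropic* if $\Sigma_x=\gamma^2I_d$ and $\Sigma_\omega=\sigma^2I_d$, which is the setting of [6].

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $\Sigma_x^{1/2}\Sigma_\omega^{1/2}$, extended by zeros. Define
$$\rho_k^2=\varepsilon^2+n\tau_k^2+\sum_{\ell>n}\tau_\ell^2\quad(k\in[n]),\qquad \Gamma=\Gamma(\varepsilon)=\prod_{k=1}^n\rho_k^{\frac{m+N+1-2k}{mN}}.$$
The exponents are positive and sum to one.

**Theorem 3.1 (Independence for General Covariances).** *Under Assumption 1, the following hold for all $m,N,d\ge1$ and $\varepsilon\ge0$.*

*(a) If $e^{-n}\le\delta\le\frac12$ and*
$$\Gamma\ge C\Big(\log n+\sqrt{\log(M/\delta)}\Big),$$
*then $d_{TV}(A_\varepsilon,U)\le\delta$.*

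*(b) If $\Gamma\le c$, then $d_{TV}(A_\varepsilon,U)\ge1-e^{-n}$. Moreover, every coupling of $A$ and $U$ satisfies*
$$\mathbb P\big(\|A-U\|_F\le3\varepsilon\sqrt{mN}\big)\le e^{-n}.$$

**Theorem 3.2 (Independence in Three Regimes).** *Consider the isotropic model with $\gamma\sigma>0$ fixed, $n\to\infty$ and $\log M\le\sqrt n$.*

*(a) **(High Dimension)** If $d\ge n$, then $d_{TV}(A,U)\to0$. If $d<n$, then $d_{TV}(A,U)=1$.*

*(b) **(Proportional Dimension)** Suppose $d/n\to\alpha\in(0,1)$ and $M=O(n)$. Let $\varepsilon_*$ be the unique noise level at which $\Theta_\varepsilon$ has differential entropy $mN\log2\pi$. For every fixed $\eta\in(0,1)$,*
$$d_{TV}(A_{(1+\eta)\varepsilon_*},U)\to0,\qquad d_{TV}(A_{(1-\eta)\varepsilon_*},U)\to1.$$
*Furthermore,*
$$\varepsilon_*\asymp n^{-\beta/2},\qquad\beta=\frac{d(m+N-d)}{(m-d)(N-d)}.$$
*With probability tending to one, $\|A-U\|_F/\sqrt{mN}$ is at most $2\varepsilon_*$ under some coupling, and at least a constant multiple of $\varepsilon_*$ under every coupling.*

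*(c) **(Low Dimension)** There are couplings with $\|A-U\|_F/\sqrt{mN}\to0$ in probability if and only if $d\log n/n\to\infty$.*

The proofs are given in Sections 5 and 6. Parts (a) and (c) of Theorem 3.2 are within reach of standard smoothing arguments applied row by row. Part (b) and Theorem 3.1(a) require the randomness of both inputs.

**Remark 3.3.** Some logarithm is necessary in Theorem 3.1(a). If all $\tau_\ell=0$, the entries of $A_\varepsilon$ are i.i.d. with mean $e^{-\Gamma^2/2}$. Their sum distinguishes $A_\varepsilon$ from $U$ when $mNe^{-\Gamma^2}\to\infty$.

**Remark 3.4.** Theorem 3.1 is also informative without noise. Let $\tau_\ell=\ell^{-a}$ for $\ell\le d$, with $d\ge n$ and $M$ polynomial in $n$. Then $\Gamma(0)\ge n^{1/2-a}$ for $0\le a<\frac12$, and $\Gamma(0)\asymp n^{1/2-a}$ for $a>\frac12$. So $d_{TV}(A,U)$ tends to zero in the first case and to one in the second.

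## 4 Conditioning and Generalization Error using Independence

The coupling controls all column submatrices simultaneously.

**Corollary 4.1 (Comparison of Submatrices).** *Suppose $\varepsilon\le1$ and $d_{TV}(A_\varepsilon,U)\le\delta$. There is a coupling such that, with probability at least $1-\delta-e^{-m}$,*
$$\big\|(A-e^{\varepsilon^2/2}U)_I\big\|_2\le C\varepsilon\Big(\sqrt m+\sqrt{s\log(eN/s)}\Big)$$
*for every $s\in[N]$ and every set $I$ of $s$ columns.*

Singular value and restricted isometry estimates for i.i.d. matrices thus pass to $A$. Independence also limits what can be learned.

**Corollary 4.2 (Risk Lower Bound).** *In the setting of Theorem 3.2, let $f$ depend only on the projection of $x$ onto a fixed $k$-dimensional subspace, with $|f|\le1$ and $d-k\ge\min\{m+1,N\}$. Let $y_j=f(x_j)+e_j$, where the noise is independent of the inputs. Let $x_0$ be an independent test point. If $\hat y$ is any function of $A$, $(y_j)$ and the feature vector of $x_0$, with $|\hat y|\le1$, then*
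$$\mathbb E|\hat y-f(x_0)|^2\ge\operatorname{Var}f(x_0)-o(1).$$

After clipping, this covers least squares, minimum norm interpolation and pruned basis pursuit, as well as any network trained on the features. It does not conflict with the risk bounds of [6], whose targets vanish at infinity in every direction. Both corollaries are proved in Section 7.

## 5 Independence for General Covariances

In Sections 5 and 6 and in the appendices, we transpose if necessary so that $m\ge N=n$. In law, $\Theta=\sum_\ell\tau_\ell u_\ell v_\ell^T$ with independent standard Gaussian vectors $u_\ell\in\mathbb R^m$ and $v_\ell\in\mathbb R^n$. Given the $v_\ell$, the rows of $\Theta_\varepsilon$ are independent with law $\mathcal N(0,\Sigma)$, where
$$\Sigma=\varepsilon^2I_n+\sum_\ell\tau_\ell^2v_\ell v_\ell^T.$$
Let $\Sigma'$ be an independent copy and $S=\Sigma+\Sigma'$. The laws of $\Sigma$ and $S$ are invariant under orthogonal conjugation.

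For a positive definite $n\times n$ matrix $Q$ and $r\in[n]$, put
$$\vartheta(Q)=\sum_{b\in\mathbb Z^n}e^{-b^TQb/2},\qquad\mu(Q)=(\det Q)^{\frac1{2n}},\qquad D_r(Q)=\min_{\substack{B\in\mathbb Z^{n\times r}\\ \operatorname{rank}B=r}}\det(B^TQB)^{1/2}.$$
The function $D_r$ is monotone in $Q$, and $D_n=\mu^n$. When $\Gamma>0$, the matrix $\Sigma$ is almost surely positive definite, and we write
$$\lambda=(\rho_1\cdots\rho_n)^{1/n},\qquad T=\prod_{k<\ell\le n}\frac{\rho_k}{\rho_\ell},\qquad z=\frac{\lambda}{\mu(S)},\qquad p=n-\tfrac12.$$
Then
$$\Gamma^{mn}=\lambda^{mn}T,\qquad T\ge(\rho_1/\rho_n)^{n-1}\ge1.\tag{5.1}$$

**Proof of Theorem 3.1(a).** We first discard covariances that have an unusually dense sublattice. Lemma A.4(i) and Markov's inequality give $\mathbb P(\mu(\Sigma)\le c_1\lambda)\le(C\sqrt{c_1})^n$. Lemma A.2 gives $\mathbb P\big(D_r(\Sigma)\le(c_1\mu(\Sigma))^r\big)\le(6c_1)^{nr}$. For small $c_1$ and $c_0=c_1^2$, the event
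$$\mathcal G=\{D_r(\Sigma)\ge(c_0\lambda)^r\text{ for all }r\in[n]\}$$
therefore has probability at least $1-e^{-n}/2$.

The law of $A_\varepsilon$, restricted to $\mathcal G$, has Fourier coefficients $\mathbb E[1_{\mathcal G}e^{-\operatorname{tr}(B\Sigma B^T)/2}]$ for $B\in\mathbb Z^{m\times n}$. Squaring these and using Parseval's identity gives
$$d_{TV}(A_\varepsilon,U)\le\mathbb P(\mathcal G^c)+\tfrac12\Big(\mathbb E\big[1_{\mathcal G}(\vartheta(S)^m-1)\big]\Big)^{1/2}.\tag{5.2}$$

On $\mathcal G$ we have $D_r(S)\ge(c_0\lambda)^r$. Condition on the spectrum of $S$ and apply (A.2). For any event $\mathcal F$ determined by that spectrum,
$$\mathbb E[1_{\mathcal G\cap\mathcal F}D_r(S)^{-m}]\le(C/\lambda)^{mr}\,\mathbb E[1_{\mathcal F}z^{pr}].\tag{5.3}$$
We claim that
$$\mathbb E[1_{\mathcal G}D_r(S)^{-m}]\le(C/\Gamma)^{mr}\qquad(r\in[n]).\tag{5.4}$$

For $r=n$, use $D_n(S)=(\lambda/z)^n$ and the bound $z\le1/c_0$ on $\mathcal G$. The left side is at most $(C/\lambda)^{mn}\mathbb Ez^{n^2}$. Lemma A.4(ii) and (5.1) give the claim.

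For $r<n$, the same lemma and (5.1) give
$$\mathbb Ez^{n(n-1)}\le C^{n^2}T^{-1+\frac1{4(n-1)}}\le C^{n^2}T^{-p/n}.$$
Since $pr\le n(n-1)\le p^2$, Jensen's inequality yields $\mathbb Ez^{pr}\le C^{nr}T^{-r/n}$. Inserting this in (5.3) proves (5.4).

Finally, apply Lemma A.1 with $\xi=\delta^2/(4mn)$, so that $t\le C(\log n+\sqrt{\log(m/\delta)})$. We obtain
$$\mathbb E\big[1_{\mathcal G}(\vartheta(S)^m-1)\big]\le\frac{\delta^2}2+2\sum_{r=1}^n(Ct/\Gamma)^{mr}\le\delta^2.$$
The last step uses the hypothesis on $\Gamma$ and $\delta\ge e^{-m}$. Now (5.2) gives the result. ∎

**Proof of Theorem 3.1(b).** For a standard Gaussian matrix $G_0$ with $a$ rows and a fixed matrix $D$, Chevet's inequality and Gaussian concentration [8, 23] give
$$\mathbb P\big(\|G_0D\|_2>\|D\|_F+4\sqrt a\,\|D\|_2\big)\le e^{-9a/2}.$$
Apply this to the matrix with columns $\tau_\ell v_\ell$, $\ell\ge k$. It shows that the $k$-th eigenvalue of $\Sigma-\varepsilon^2I$ is at most $25\rho_k^2$. In law, $\Theta$ is an $m\times n$ standard Gaussian matrix times $(\Sigma-\varepsilon^2I)^{1/2}$. Hence, outside an event of probability $(n+1)e^{-9n/2}\le e^{-n}/4$,
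$$s_k(\Theta)\le25\sqrt m\,\rho_k\qquad(k\in[n]).\tag{5.5}$$

Let $\mathcal T$ be the set of real matrices within Frobenius distance $5\varepsilon\sqrt{mn}$ of a matrix satisfying (5.5). The vector of singular values is 1-Lipschitz from the Frobenius norm to the Euclidean norm, and $\rho_k\ge\varepsilon$. So each $Y\in\mathcal T$ satisfies $s_k(Y)\le25\sqrt m\rho_ka_k$ for some positive integers $a_k$ with $\sum_k a_k\le7n$. There are at most $2^{7n}$ such sequences, and each has $\prod_k a_k\le7^n$. Lemma A.3 gives
$$\operatorname{vol}\mathcal T\le(C\Gamma)^{mn}.\tag{5.6}$$

Arc length is at most $\pi/2$ times chord length. Thus (5.5) and $\|A-U\|_F\le3\varepsilon\sqrt{mn}$ together imply $U\in\exp(i\mathcal T)$. That event has probability at most $(C\Gamma)^{mn}\le e^{-n}/4$ when $c$ is small. This proves the coupling statement, with the stronger bound $e^{-n}/2$.

Now couple $U$ maximally to $A_\varepsilon$. We have $\|A-A_\varepsilon\|_F\le\varepsilon\|G\|_F\le3\varepsilon\sqrt{mn}$ except with probability $e^{-2mn}$. Therefore $1-d_{TV}(A_\varepsilon,U)\le e^{-n}/2+e^{-2mn}\le e^{-n}$. ∎

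## 6 Independence in Three Regimes

Put $\tau=\gamma\sigma$. If $d<n$, then $\rho_k=R:=(\varepsilon^2+n\tau^2)^{1/2}$ for $k\le d$, and $\rho_k=\varepsilon$ otherwise. Hence
$$\Gamma^{mn}=R^{d(m+n-d)}\varepsilon^{(m-d)(n-d)},\qquad T=(R/\varepsilon)^{d(n-d)}.\tag{6.1}$$

**Proof of Theorem 3.2(a) and (c).** If $d\ge n$, then $\Gamma(0)=\tau\sqrt d$, and Theorem 3.1(a) applies with $\delta=1/n$. If $d<n$, the matrices of rank at most $d$ form a null set, as does their image in the torus. This proves (a).

For (c), suppose $d\le Kn/\log n$ along a subsequence. For fixed $\varepsilon\le1$, (6.1) gives $\Gamma\le e^{2K}\sqrt\varepsilon$ eventually. Theorem 3.1(b) with a small fixed $\varepsilon$ rules out the coupling.

Conversely, suppose $d\log n/n\to\infty$ and fix $\varepsilon\in(0,1)$. Splitting the sum at $\|b\|_2^2=\sqrt n$ gives
$$\begin{aligned}\mathbb E\vartheta(2\Sigma)-1&=\sum_{b\ne0}e^{-\varepsilon^2\|b\|_2^2}(1+2\tau^2\|b\|_2^2)^{-d/2}\\&\le(2n+1)^{\sqrt n}(1+2\tau^2)^{-d/2}+(3/\varepsilon)^n(2\tau^2\sqrt n)^{-d/2}=o(1/m).\end{aligned}$$
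Given $\Sigma$, Parseval's identity bounds the distance from $A_\varepsilon$ to $U$ by $(\vartheta(2\Sigma)^m-1)^{1/2}$, which tends to zero in probability. Hence $d_{TV}(A_\varepsilon,U)\to0$. Couple maximally and let $\varepsilon\to0$ sufficiently slowly. ∎

**Proof of Theorem 3.2(b).** Constants may now depend on $\tau,\alpha,\eta$ and the bound on $m/n$. The second moment used in Section 5 loses a factor exponential in $n^2$. We recover it by treating separately the pairs $\Sigma,\Sigma'$ that are close to each other.

*Step 1: Entropy.* Let $n^{-\beta}\le\varepsilon\le1$. Let $g$ be the density of $\Theta_\varepsilon$, and $h(\varepsilon)=-\mathbb E\log g(\Theta_\varepsilon)$.

The conditional density of one row given the others is at most $\varepsilon^{-n}$. For any fixed density $g_0$, the probability that this conditional density is below $e^{-u}g_0$ at the observed row is at most $e^{-u}$. Taking $g_0$ to be the density of $\mathcal N(0,(\varepsilon^2+d\tau^2)I)$ shows that the conditional log-density has second moment $O(n^2\log^2n)$. The same holds for columns.

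Apply the Efron–Stein inequality with one variable for each sample, together with its row of $G$, and one for each weight. Each variable affects only one row or one column, so
$$\operatorname{Var}\log g(\Theta_\varepsilon)=O(n^3\log^2n)=o(n^4).\tag{6.2}$$

Next we show that
$$h(\varepsilon)=mn\big(\log\Gamma+O(1)\big).\tag{6.3}$$
With high probability $\Theta_\varepsilon\in\mathcal T$. By (5.6), it follows that $g(\Theta_\varepsilon)\ge(2C\Gamma)^{-mn}$ with high probability. With (6.2), this gives the upper bound.

For the lower bound, the entropy of the first $n$ rows is at least minus the logarithm of the integral of their squared density. It is thus at least $-\log\mathbb E(\det S)^{-n/2}$. Each further row contributes at least $\frac12\mathbb E\log\det\Sigma$, since conditioning reduces entropy. By Lemma A.4 and Jensen's inequality, these quantities are at least $\log(\lambda^{n^2}T)-Cn^2$ and $n\log\lambda-Cn$ respectively. This proves (6.3).

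By de Bruijn's identity and the decrease of Fisher information under convolution [9], $h$ is continuous, strictly increasing and concave in $\varepsilon^2$. So (6.1) and (6.3) show that $\varepsilon_*$ exists, is unique, and satisfies $\Gamma(\varepsilon_*)\asymp1$ and $\varepsilon_*\asymp n^{-\beta/2}$. They also give $h(K\varepsilon_*)\ge h(\varepsilon_*)+mn$ for a constant $K\ge2$. By concavity, there is a constant $\kappa>0$ with
$$\pm\big(h((1\pm\eta)\varepsilon_*)-mn\log2\pi\big)\ge2\kappa mn.\tag{6.4}$$

At $\varepsilon=(1-\eta)\varepsilon_*$, the set $\{g\ge e^{\kappa mn}(2\pi)^{-mn}\}$ has probability $1-o(1)$ by (6.2). Its image in the torus has uniform measure at most $e^{-\kappa mn}$. Hence $d_{TV}\to1$. The lower bound for couplings is Theorem 3.1(b) at a small multiple of $\varepsilon_*$. The upper bound for couplings will follow from maximal coupling at $\frac32\varepsilon_*$, since $\|G\|_F/\sqrt{mn}\to1$.

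*Step 2: Truncation.* From now on, $\varepsilon=(1+\eta)\varepsilon_*$. Then $\Gamma\asymp1$, and (5.1) and (6.1) give $n^{-C}\le\lambda\le n^{-c}$. We use Lemma A.1 with $\xi=(mn)^{-2}$, so $t=O(\log n)$. For a $d$-dimensional subspace $H\subset\mathbb R^n$, define
$$L=(\log n)^{1/10},\qquad\zeta=e^{L^9}\varepsilon/R,\qquad\Omega_H=L^2R^2(P_H+\zeta^2I).$$
We have $n^{-C}\le\zeta\le n^{-c}$ and $\mu(\Omega_H)=\lambda n^{o(1)}$. Since $x^T\Omega_Hx\asymp L^2R^2(\|P_Hx\|_2+\zeta\|x\|_2)^2$,
$$\|P_H-P_{H'}\|_2=O(\zeta)\quad\Longrightarrow\quad c\,\Omega_{H'}\preceq\Omega_H\preceq C\,\Omega_{H'}.\tag{6.5}$$

Let $V$ be the range of $\Sigma-\varepsilon^2I$, and define $V'$ likewise from $\Sigma'$. Call $\Sigma$ *good* if $\mathcal G$ holds and
$$cR^2P_V\preceq\Sigma-\varepsilon^2I\preceq CR^2P_V,\qquad D_r(\Omega_V^{-1})\ge\lambda^{-2r/3}\quad(r\in[n]).\tag{6.6}$$
The first condition has probability $1-o(1)$, because the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [8]. The second has probability $1-o(1)$ by Lemma A.2. A good $\Sigma$ satisfies
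$$cL^2\Sigma\preceq\Omega_V\preceq n^{o(1)}\Sigma.\tag{6.7}$$

Let $\varphi_\Sigma$ be the conditional density of $\Theta_\varepsilon$, and put
$$\tilde\varphi_\Sigma(Y)=\varphi_\Sigma(Y)\,1\big\{\Sigma\text{ good},\ \operatorname{tr}(Y\Sigma^{-1}Y^T)\le2mn,\ g(Y)\le e^{-\kappa mn}(2\pi)^{-mn}\big\}.$$
By (6.2) and (6.4), the function $\mathbb E\tilde\varphi_\Sigma\le g$ has mass $1-o(1)$. Its image in the torus has a density with respect to uniform probability measure, whose squared $L^2$ norm is
$$(2\pi)^{mn}\,\mathbb E\sum_{Z\in\mathbb Z^{m\times n}}\int\tilde\varphi_\Sigma(Y)\tilde\varphi_{\Sigma'}(Y+2\pi Z)\,dY.\tag{6.8}$$
It suffices to bound (6.8) by $1+o(1)$, since that density then tends to one in $L^2$. Call the pair $\Sigma,\Sigma'$ *far* if $z<e^{-L^8}$, and *near* otherwise.

*Step 3: Far pairs.* By Parseval's identity, far pairs contribute at most $\mathbb E[1_{\mathcal G}1_{\rm far}\vartheta(S)^m]$. Let $q=\lfloor n/L^4\rfloor$. Lemma A.4(ii) with $r=n-2q$, and $\log(R/\varepsilon)=O(L^{10})$, give
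$$\mathbb E[1_{\rm far}z^{n^2}]\le e^{-2nqL^8}C^{n^2}T^{-1}(R/\varepsilon)^{q^2}\le T^{-1}e^{-n^2L^4}$$
for large $n$. Since $T^{1/n^2}\le n^C$, Jensen's inequality gives $\mathbb E[1_{\rm far}z^{pr}]\le C^{nr}T^{-r/n}e^{-prL^4}$ for every $r\in[n]$. By (5.3) and Lemma A.1, the contribution is at most
$$(1+o(1))\Big(1+\sum_{r=1}^n(Ct/\Gamma)^{mr}e^{-prL^4}\Big)=1+o(1),$$
because $\log t=o(L^4)$.

*Step 4: A net for near pairs.* Let $\phi_k$ be the principal angles between $V$ and $V'$. The function $\det(I+Q_1Q_2)$ is monotone in each positive semidefinite argument. A near pair of good matrices therefore satisfies
$$(e^{L^8}\lambda)^{2n}\ge\det\Sigma'\,\det(I+\Sigma\Sigma'^{-1})\ge(c\lambda)^{2n}\prod_k\big(1+cR^2\varepsilon^{-2}\sin^2\phi_k\big).$$
Thus at most $Cn/L$ of the angles are at least $\zeta$.

We cover all subspaces $V'$ with this property. Round their angles down to multiples of $\zeta$, and collect the nonzero values in $\Phi=\operatorname{diag}(\bar\phi_1,\dots,\bar\phi_j)$. There are $e^{O(n\log n)}$ possibilities for $\Phi$.

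The principal vectors give $V'=\exp(Y-Y^T)V$, where $\|Y-F_2\Phi F_1^T\|_2\le\zeta$ and $F_1,F_2$ are orthonormal $j$-frames in $V,V^\perp$. The convex body $\{F\Phi:F\in V^j,\ \|F\|_2\le1\}$ contains the operator norm ball of radius $\zeta$ in $V^j$. By volume comparison, it is covered by $\prod_k(3\bar\phi_k/\zeta)^d$ such balls. For $V^\perp$ the exponent is $n-d$.

Knowing $F_1\Phi$ and $F_2\Phi$ to accuracy $O(\zeta)$ determines $F_2\Phi F_1^T$ to accuracy $O(\zeta)$. The exponential map is 1-Lipschitz on skew-symmetric matrices, so it also determines $P_{V'}$ to that accuracy. Hence the subspaces with a given $\Phi$ contain an $O(\zeta)$-net of size at most $\prod_k(3\bar\phi_k/\zeta)^n$. Let $\mathcal H$ be the union of these nets.

For $H\in\mathcal H$, set
$$Q_H=(\Sigma+\Omega_H)^{-1},\qquad\Delta_H=\det(I+\Sigma\Omega_H^{-1})^{1/2}\ge1.$$
Using $\Sigma\succeq cR^2P_V$ and $\Omega_H^{-1}\succeq(LR\zeta)^{-2}P_{H^\perp}$, we get $\Delta_H\ge\prod_{k\le j}c\bar\phi_k/(L\zeta)$. Consequently,
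$$\sum_{H\in\mathcal H}\Delta_H^{-p}\le e^{O(n\log n)}(CL)^{Cn^2/L}=e^{o(n^2)}.\tag{6.9}$$

We construct $\mathcal H$ for the diagonal form of $\Sigma$ and then rotate both by the same Haar matrix. Given the spectrum of $\Sigma$, each $Q_H$ is then a Haar conjugate of a fixed matrix, and $\Delta_H$ and $\mu(Q_H)$ are fixed. The bound (6.9) uses only the first condition in (6.6), which depends only on that spectrum.

*Step 5: Near pairs.* Call $H\in\mathcal H$ *admissible* if
$$\mu(Q_H)\ge\lambda^{-1/2}\qquad\text{and}\qquad D_r(\Omega_H^{-1})\ge\lambda^{-r/2}\quad(r\in[n]).$$
Fix a good $\Sigma$. Suppose $\tilde\varphi_{\Sigma'}(Y')>0$ for some near $\Sigma'$, and choose $H\in\mathcal H$ within $O(\zeta)$ of $V'$. By (6.5) and (6.7),
$$\Sigma+\Omega_H\preceq n^{o(1)}S,\qquad\operatorname{tr}(Y'\Omega_H^{-1}Y'^T)\le Cmn/L^2=o(n^2).$$
The first bound and nearness give the first admissibility condition. The second condition follows from (6.5) and (6.6) for $\Sigma'$. Since $(2\pi)^{mn}\mathbb E\tilde\varphi_{\Sigma'}\le e^{-\kappa mn}$ everywhere, we conclude that for every $Y'$,
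$$(2\pi)^{mn}\mathbb E_{\Sigma'}[1_{\rm near}\tilde\varphi_{\Sigma'}(Y')]\le e^{-\kappa mn+o(n^2)}\sum_{H\text{ admissible}}e^{-\operatorname{tr}(Y'\Omega_H^{-1}Y'^T)/2}.$$

Put $Y'=Y+2\pi Z$, integrate against $\varphi_\Sigma(Y)$ and sum over $Z$. By Gaussian convolution, the term indexed by $H$ becomes
$$\Delta_H^{-m}\vartheta(4\pi^2Q_H)^m\le\Delta_H^{-m}\vartheta(Q_H)^m.$$

The matrix $\Omega_H^{1/2}Q_H\Omega_H^{1/2}$ is a positive contraction with determinant $\Delta_H^{-2}$. Each of its compressions has at least this determinant. So an admissible $H$ satisfies $D_r(Q_H)\ge\Delta_H^{-1}\lambda^{-r/2}$. Averaging over the rotation with (A.2) and Lemma A.1 gives
$$\mathbb E\big[1_{H\text{ admissible}}\,\vartheta(Q_H)^m\big]\le2\Big(1+\Delta_H^{m-p}\sum_{r=1}^n(12t\sqrt\lambda)^{mr}\Big)\le3\Delta_H^{m-p}.$$
By (6.9), near pairs contribute at most $e^{-\kappa mn+o(n^2)}=o(1)$ to (6.8). Together with Step 3, this completes the proof. ∎

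## 7 Proofs of the Corollaries from Section 4

**Proof of Corollary 4.1.** Couple $U$ maximally to $A_\varepsilon$. Given $A$, the entries of $e^{\varepsilon^2/2}A_\varepsilon-A$ are independent and centered. Their real and imaginary parts have subgaussian norm at most $C\varepsilon$. By [23, Theorem 4.4.5], a fixed $m\times s$ submatrix has norm at most $C\varepsilon(\sqrt m+\sqrt s+u)$, except with probability $4e^{-u^2}$. Take $u^2=m+3s\log(eN/s)$ and apply a union bound. ∎

**Proof of Corollary 4.2.** The feature matrix of $x_0,\dots,x_m$ is an entrywise product $A'\circ A''$. Here $A'$ comes from the $k$ relevant directions and $A''$ from the others. The matrix $A''$ is independent of $(A',(y_j),f(x_0))$. By Theorem 3.1(a), it can be replaced by an independent uniform matrix at total variation cost $o(1)$. The product is then uniform and independent of $((y_j),f(x_0))$, so $\hat y$ is independent of $f(x_0)$. Since the loss is bounded by $4$, the claim follows. ∎

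## 8 Discussion

For Gaussian inputs, entropy decides whether Fourier features are distinguishable from independent uniform phases. This holds up to a logarithm in general, and sharply in isotropic proportional dimension. Theorem 3.2(c) also marks the limit of this explanation for good conditioning. The bounds of [6] allow $n$ to be exponential in $d$, where no close coupling to $U$ exists.

We have not closed the logarithmic gap in Theorem 3.1 or determined the width of the critical window. The tests behind our lower bounds search over all integer lifts of the phases, and we do not know whether efficient tests reach $\varepsilon_*$. Inputs without rotation invariance would need a replacement for Lemma A.2.

## References

1. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
2. K. Bangachev and G. Bresler. Random algebraic graphs and their convergence to Erdős–Rényi. arXiv:2305.04802.
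3. M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.
4. J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.
5. S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
6. Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477.
7. Z. Chen, H. Schaeffer and R. Ward. Concentration of random feature matrices in high-dimensions. arXiv:2204.06935.
8. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
9. A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37, 1991.
10. A. Eskin, G. Margulis and S. Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. of Math.* 147, 1998.
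11. H. Furstenberg and I. Tzkoni. Spherical functions and integral geometry. *Israel J. Math.* 10, 1971.
12. A. Göbel, M. Pappik and L. Schiller. Information-theoretic thresholds for bipartite latent-space graphs under noisy observations. arXiv:2602.11129.
13. H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory* 69, 2023.
14. R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
15. Y. Li and D. Woodruff. The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.
16. Z. Liao, R. Couillet and M. Mahoney. A random matrix analysis of random Fourier features. arXiv:2006.05013.
17. C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
18. D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.
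19. J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.
20. A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
21. O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024.
22. W. Schmidt. Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. *Duke Math. J.* 35, 1968.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Key Lemmata

We use the notation of Section 5. The reverse Minkowski theorem [21] states that there is a universal $C_0$ with the following property. If a lattice $\mathcal L$ has rank at most $n$ and all its sublattices have determinant at least one, then
$$\sum_{y\in\mathcal L}e^{-C_0\log^2(2n)\|y\|_2^2}\le\tfrac32.$$

**Lemma A.1 (Consequence of [21]).** *Let $\xi\in(0,1)$ and $t^2=2C_0\log^2(2n)+2\log(1/\xi)$. For every positive definite $Q$,*
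$$\vartheta(Q)^m\le(1+\xi)^{mn}\Big(1+\sum_{r=1}^nt^{mr}D_r(Q)^{-m}\Big).$$

**Lemma A.2 (Sublattices under a Random Rotation).** *Let $Q=O^TQ_0O$, where $Q_0$ is fixed and positive definite and $O$ is Haar orthogonal. Put $\mu=\mu(Q_0)$. For $r\in[n]$, $u>0$ and $m\ge n$,*
$$\mathbb P(D_r(Q)\le u)\le6^{nr}u^n\mu^{-nr},\tag{A.1}$$
$$\mathbb E\big[1\{D_r(Q)\ge u\}D_r(Q)^{-m}\big]\le12^{nr}u^{-(m-p)}\mu^{-pr}.\tag{A.2}$$

**Lemma A.3 (Integration over Singular Values).** *For integers $a\ge b\ge1$ and nonnegative measurable functions $\psi_k$,*
$$\int_{\mathbb R^{a\times b}}\prod_{k=1}^b\psi_k(s_k(Y))\,dY\le(C/\sqrt a)^{ab}\prod_{k=1}^b\int_0^\infty s^{a+b-2k}\psi_k(s)\,ds.$$

**Lemma A.4 (Determinant Moments).** *Suppose $\Gamma>0$.*

*(i) $\mathbb E(\det\Sigma)^{-1/4}\le C^n\lambda^{-n/2}$.*

*(ii) If $r\in[n]$ and $n-r$ is even or equal to one, then*
$$\mathbb Ez^{nr}\le C^{n^2}T^{-1}(\rho_1/\rho_n)^{(n-r)^2/4}.$$

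## Appendix B: Proofs of the Lemmata

**Proof of Lemma A.1.** We follow the filtration argument of [21]. For a lattice $\mathcal L$, write $\vartheta(\mathcal L)=\sum_{y\in\mathcal L}e^{-\|y\|_2^2/2}$. Suppose every rank $r$ sublattice has determinant at least $t^r$, for all $r$. Then nonzero vectors have length at least $t$, and the reverse Minkowski theorem for $\mathcal L/t$ gives $\vartheta(\mathcal L)\le1+\xi$.

Poisson summation gives two standard inequalities [1]:

- $\vartheta(\mathcal L)\le s^{\operatorname{rank}\mathcal L}\vartheta(s\mathcal L)$ for $s\ge1$.
- $\vartheta(\mathcal L)\le\vartheta(\mathcal L_0)\vartheta(\mathcal L/\mathcal L_0)$ for primitive $\mathcal L_0\subset\mathcal L$, where the quotient is the projection onto $\mathcal L_0^\perp$.

We show by induction on the rank that
$$\vartheta(\mathcal L)\le(1+\xi)^{\operatorname{rank}\mathcal L}\max_{\mathcal L'\subset\mathcal L}\frac{t^{\operatorname{rank}\mathcal L'}}{\det\mathcal L'},$$
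where $\det\{0\}=1$. Choose a nonzero sublattice $\mathcal L_0$ minimizing $u=(\det\mathcal L_0)^{1/r}$, with $r$ its rank. It is primitive. If $u\ge t$, the first paragraph proves the claim. Otherwise that paragraph applies to $(t/u)\mathcal L_0$, so $\vartheta(\mathcal L_0)\le(1+\xi)t^r/\det\mathcal L_0$.

Apply the induction hypothesis to $\mathcal L/\mathcal L_0$. Its sublattices lift to sublattices of $\mathcal L$, with ranks adding and determinants multiplying, which proves the claim. Finally, take $\mathcal L=Q^{1/2}\mathbb Z^n$. ∎

**Proof of Lemma A.2.** We first show that $\mathbb Z^n$ has at most $6^{nr}X^n$ sublattices of rank $r$ and determinant at most $X$. Given a basis matrix $B$, choose a set $I$ of $r$ rows maximizing $q=|\det B_I|$. Then $1\le q\le X$. The sublattice is determined by $I$, the lattice $B_I\mathbb Z^r$ and the matrix $BB_I^{-1}$.

Each of the $n-r$ rows of $BB_I^{-1}$ outside $I$ lies in $[-1,1]^r$, by Cramer's rule. It also lies in the dual of $B_I\mathbb Z^r$, which is a union of $q$ cosets of $\mathbb Z^r$. So each row has at most $3^rX$ possible values. By Hermite normal form, the number of possibilities for $B_I\mathbb Z^r$ is at most
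$$\sum_{a_1\cdots a_r\le X}a_2a_3^2\cdots a_r^{r-1}\le X^r\prod_{k=2}^r\sum_{a\ge1}a^{-k}\le3X^r,$$
where we summed over $a_r$ first. The total is at most $\binom nr3^{r(n-r)+1}X^n\le6^{nr}X^n$.

Let $F$ be a uniform orthonormal $r$-frame in $\mathbb R^n$, and $J=\det(F^TQ_0F)^{1/2}$. The Furstenberg–Tzkoni identity [11] is $\mathbb EJ^{-n}=\mu^{-nr}$. To check it, evaluate $\int_{\mathbb R^{n\times r}}e^{-\operatorname{tr}(Y^TQ_0Y)}dY$ using $Y=FY_0$ and the Blaschke–Petkantschin formula $dY\propto|\det Y_0|^{n-r}dY_0\,dF$. Substituting $Y_0\mapsto(F^TQ_0F)^{-1/2}Y_0$ extracts $J^{-n}$, while the original integral is proportional to $\mu^{-nr}$. The case $Q_0=I$ fixes the constant.

For fixed $B$, the variable $\det(B^TQB)^{1/2}$ has the law of $\det(B^TB)^{1/2}J$. A union bound over sublattices gives $\mathbb P(D_r\le u)\le\mathbb E[6^{nr}(u/J)^n]$, which is (A.1). Integrating this tail gives
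$$\mathbb ED_r^{-p}\le\frac n{n-p}(6/\mu)^{pr}\le12^{nr}\mu^{-pr},$$
and (A.2) follows. ∎

**Proof of Lemma A.3.** In singular value coordinates, Lebesgue measure induces the density
$$c_{a,b}\prod_ks_k^{a-b}\prod_{k<\ell}(s_k^2-s_\ell^2),\qquad c_{a,b}=2^{-b}\prod_{k=a-b+1}^a|\mathbb S^{k-1}|\prod_{k=1}^b|\mathbb S^{k-1}|.$$
For $k\le a$ we have $|\mathbb S^{k-1}|\le(C/k)^{k/2}\le C^aa^{-k/2}$. The indices in the two products sum to $ab+b$, so $c_{a,b}\le(C/\sqrt a)^{ab}$. Bound $s_k^2-s_\ell^2$ by $s_k^2$ and drop the ordering. ∎

**Proof of Lemma A.4.** For $k\in[n]$, the sum $\sum_{j\ge0}\tau_{k+jn}^2$ is at least $\tau_k^2$ and at least $\frac1n\sum_{\ell>n}\tau_\ell^2$. Therefore
$$\varepsilon^2+n\sum_{j\ge0}\tau_{k+jn}^2\ge\rho_k^2/2.\tag{B.1}$$

(i) By the Cauchy–Binet formula, $\det\Sigma=\sum_{|I|\le n}w_IX_I$, where
$$w_I=\varepsilon^{2(n-|I|)}\prod_{\ell\in I}n\tau_\ell^2,\qquad X_I=n^{-|I|}\det[\langle v_k,v_\ell\rangle]_{k,\ell\in I}.$$
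Each $X_I$ has the law of a product of independent variables $\chi_k^2/n$ with distinct $k\in[n]$. Hence $\mathbb EX_I^{-1/4}\le\prod_{k\le n}C(n/k)^{1/4}\le C^n$. Multiplying (B.1) over $k$ and expanding gives $\sum_Iw_I\ge2^{-n}\lambda^{2n}$. Convexity of $x^{-1/4}$ proves (i).

(ii) Gaussian integration gives
$$\mathbb E(\det S)^{-r/2}=(2\pi)^{-nr/2}\int_{\mathbb R^{n\times r}}\prod_{k=1}^r\psi(s_k(Y))\,dY,\qquad\psi(s)=e^{-\varepsilon^2s^2}\prod_\ell(1+\tau_\ell^2s^2)^{-1}.$$
Grouping the factors by residue modulo $n$ and using (B.1), we get $\psi(s)\le\prod_{k\le n}(1+\rho_k^2s^2/(2n))^{-1}$. Apply Lemma A.3 and substitute $s=\sqrt{2n}\,x$. The powers of $n$ cancel, leaving
$$\mathbb Ez^{nr}\le C^{n^2}\lambda^{nr}\prod_{k=1}^r\mathcal I(n+r-2k),\qquad\mathcal I(a)=\int_0^\infty\frac{x^a\,dx}{\prod_{k\le n}(1+\rho_k^2x^2)}.$$

Put $\Pi_j=\rho_1\cdots\rho_j$, with $\Pi_0=1$, and $b_j=\Pi_j^{-2}\rho_{j+1}^{-1}$. Keeping the first $j+1$ factors in the denominator gives
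$$\mathcal I(2j)\le Cb_j\quad(0\le j<n),\qquad\mathcal I(2j-1)\le C\,\Pi_j^{-2}(\rho_j/\rho_{j+1})^{1/4}\quad(1\le j<n).$$
For the second bound we used $1+\rho_{j+1}^2x^2\ge(\rho_{j+1}x)^{1/4}$.

If $r=n-1$, multiply the odd bounds and use $\prod_{j<n}\Pi_j^{2}=\lambda^{n(n-1)}T$.

If $r=n-2q$, the product of integrals is at most $C^n\prod_{j=q}^{n-1-q}b_j$. The full product is $\prod_{j=0}^{n-1}b_j=\lambda^{-n^2}T^{-1}$. The omitted factors satisfy $b_jb_{n-1-j}\ge\lambda^{-2n}(\rho_n/\rho_1)^{2j+1}$ for $0\le j<q$. Dividing by them gives
$$\prod_{j=q}^{n-1-q}b_j\le\lambda^{-nr}T^{-1}(\rho_1/\rho_n)^{q^2},$$
which proves (ii). ∎
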